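# The order of time stepping with a fixed number of RD rational Arnoldi iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrator for $u'=Lu$ that replaces the exponential, at every step, by $m$ iterations of the Restricted-Denominator (RD) rational Arnoldi method. Both $m$ and the ratio $\tau$ between the step size and the RD parameter are fixed. The scheme is nonlinear, never increases the norm, and has classical order at least $m-1$. For matrices with numerical range in a sector of semiangle $\theta<\pi/2$, we prove that it can have order $p\le m-1$ uniformly in the stiffness only if there is an $A(\theta)$-stable approximation of order $p$ with the same denominator. If $m\to\infty$ and $\tau/m\to\kappa\in(0,\infty)$, this barrier is asymptotically attained: the order is $\sigma^*m+o(m)$, where $\sigma^*\in(0,1)$ is determined by an explicit potential. For the heat equation on the line, with any nonzero smooth datum of compact support, the scheme with $m=2$ converges if and only if $\tau\le2$.

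## 1 Introduction

Exponential integrators solve the stiff linear problem
$$u'(t)=Lu(t),\qquad u(0)=u_0,\tag{1}$$
exactly, so their linear stability is usually taken for granted (see [12] for a survey). In a code, however, the product $e^{hL}v$ is approximated. When $L$ discretizes a sectorial operator, a standard tool is the RD rational Arnoldi method of [14] and [7], also called shift-and-invert. It performs $m$ Arnoldi iterations with $(I-\delta L)^{-1}$. Novati [16] examined its use inside an integrator. Writing $\tau=h/\delta$, he derived the rule $\tau=m/\cos\theta$, where $\theta$ is the semiangle of the sector, and suggested keeping a factorization as long as $\tau$ stays within a factor two of its target.

The error of a single application is now well understood. Geometric rates in $m$ go back to [2] for the half-line, and [16] gives a mesh-independent geometric bound for narrow sectors. Xue and Zhang [21] have found the exact order of the best approximation error on every sector with $\theta<\pi/2$, for $\tau/m$ below an explicit threshold. Poles serving a whole interval of times are treated in [11], and the effect of smoothness on a single application in [10]. Adding geometric bounds over $n$ steps gives an estimate $Cn\varrho^m\|u_0\|$, which for fixed $m$ deteriorates as $h\to0$. Time stepping with the polynomial method was discussed in [9]. Adaptive restarts in time are studied in [4] and [3], where a possible loss of accuracy of the shift-and-invert version is reported.

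Here we ask for the order of the resulting integrator when $m$ and $\tau$ are fixed and $h\to0$. We have not found this question in the literature. The natural guess is $m-1$, because the local error is $O(h^m\|L^mv\|)$ and a step never increases the norm. But the step is a nonlinear function of $v$, and the norm bound does not keep the numerical solution smooth.

The guess is false in general. We prove that, among the orders up to $m-1$, the scheme can attain uniformly in the stiffness only those attained by some $A(\theta)$-stable linear method with the same denominator. In particular, order $m-1$ requires the stability of Nørsett's restricted Padé approximant [15], [20]. Conversely, for every $\theta<\pi/2$ and $\tau/m\to\kappa\in(0,\infty)$, the scheme reaches the order of the best stable linear method up to $o(m)$. We identify the common limit of the two orders divided by $m$. For Hermitian problems and $\tau=m$, its numerical value is about $0.86$. All the results concern problem (1), constant steps and exact arithmetic.

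Two earlier ideas enter the proofs. A restarted Krylov method can be viewed as a map on spectral weights, as in [1] and [8]. Polynomials with a zero of high order can be described by weighted potentials, as in [18].

Section 2 defines the scheme and its order. Section 3 gives a sufficient condition for a global error bound, and Section 4 proves the barrier. In Section 5 the two are shown to agree asymptotically. Section 6 shows that, for the heat equation, the loss of order and even of convergence occurs for ordinary data.

## 2 The RD rational Arnoldi method as a time-stepping scheme

We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_X$ for the supremum of $|f|$ on $X$, and $\Pi_m$ for the polynomials of degree at most $m$. Fix $0\le\theta<\pi/2$ and let
$$S=\{\xi:|\arg\xi|\le\theta\}\cup\{0\}.$$
The class $\mathcal L_\theta$ consists of the complex square matrices $L$, of any dimension, whose numerical range $F(L)$ lies in $-S$.

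Fix $m\ge2$ and $\tau>0$. For a step size $h$ put
$$\delta=h/\tau,\qquad B=-\delta L,\qquad Z=(I+B)^{-1},\qquad W=I-Z.$$
Then $W=w(B)$ with $w(\xi)=\xi/(1+\xi)$, and $Z$, $W$ and $e^{hL}$ are contractions. The set $G=w(S)\cup\{1\}$ is a convex lens with vertices $0$ and $1$, contained in the disk with diameter $[0,1]$. We have
$$e^{hL}=g(W),\qquad g(w)=\exp\Big(-\frac{\tau w}{1-w}\Big),$$
and $|g|\le1$ on $G$, where we set $g(1)=0$.

Let the columns of $V_m$ be the Arnoldi basis of $\operatorname{span}\{v,Zv,\dots,Z^{m-1}v\}$. Put $H_m=V_m^HZV_m$ and $W_m=I-H_m$. The RD approximation of $e^{hL}v$ and the scheme that we study are
$$\Phi(v)=V_m\,g(W_m)V_m^Hv,\qquad u_{n+1}=\Phi(u_n),\qquad t_n=nh.\tag{2}$$
If the Krylov space has dimension less than $m$, then $\Phi(v)=e^{hL}v$. The following variant of [16, Proposition 1] shows that (2) is well defined.

**Proposition 1.** *If $L\in\mathcal L_\theta$, then $H_m$ is invertible and $B_m=H_m^{-1}-I$ satisfies $F(B_m)\subset S$. Hence $\Phi(v)=V_me^{-\tau B_m}V_m^Hv$ and $\|\Phi(v)\|\le\|v\|$.*

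**Proof.** For $x\ne0$ let $z=ZV_mx$ and $y=H_mx=V_m^Hz$. Then $y^Hx=\|z\|^2+z^HBz\ne0$, so $y\neq0$. Moreover
$$y^HB_my=y^Hx-\|y\|^2=z^HBz+\|z\|^2-\|V_m^Hz\|^2\in S.\qquad∎$$

We use two standard properties of the Arnoldi process [17], [19]. The first is
$$V_mQ(W_m)V_m^Hv=Q(W)v\quad(Q\in\Pi_{m-1}),\qquad \omega(W_m)V_m^Hv=V_m^H\omega(W)v\quad(\omega\in\Pi_m).\tag{3}$$
For the second, given a monic $q$ of degree $m$ with $q(1)\ne0$, let $g_q\in\Pi_{m-1}$ be the Hermite interpolant of $g$ at the zeros of $q$. By Hermite's integral formula, $g_q$ depends analytically on the coefficients of $q$. If the Krylov space has dimension $m$, then
$$\Phi(v)=g_q(W)v,\qquad q(w)=\det(wI-W_m),\tag{4}$$
and this $q$ is the unique monic polynomial of degree $m$ that minimizes $\|q(W)v\|$.

Every point of $G$ belongs to a segment in $G$ of length at least $1/2$. Markov's inequality therefore gives
$$\|\omega'\|_G\le4m^2\|\omega\|_G,\qquad\omega\in\Pi_m.\tag{5}$$

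We say that (2) has *stiff order* $p$ if there are $C$, $r$ and $h_0>0$ such that
$$\|u_n-u(t_n)\|\le C\,t_nh^p\max_{0\le j\le r}\|L^ju_0\|\tag{6}$$
for all $L\in\mathcal L_\theta$, all $u_0$, $h\le h_0$ and $t_n\le1$. Any finite amount of smoothness may thus be required. Let $P(m,\tau,\theta)$ be the largest such $p$ in $\{1,\dots,m-1\}$, or zero if there is none.

For comparison, let $P^*(m,\tau,\theta)$ be the largest $p\in\{0,\dots,m-1\}$ for which some $Q\in\Pi_{m-1}$ satisfies
$$Q(w)-g(w)=O(w^{p+1})\quad(w\to0),\qquad\|Q\|_G\le1.\tag{7}$$
In the original variable, (7) describes an $A(\theta)$-stable approximation of $e^{h\lambda}$ of order $p$ with denominator $(1-\delta\lambda)^{m-1}$.

## 3 General error bounds

We look for local bounds of the form
$$\|\Phi(v)-e^{hL}v\|\le\gamma\,\|\omega(W)v\|\qquad\text{for all }L\in\mathcal L_\theta,\ h>0\text{ and }v.\tag{8}$$
The right-hand side is a seminorm of $v$, so it can be followed from one step to the next although $\Phi$ is nonlinear.

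By a *contour* we mean the positively oriented boundary $\Gamma$ of an open set $D\supset S$, with $-1\notin\Gamma$, where $D$ is the union of finitely many disks and a set $\{|\xi|>\rho_0,\ |\arg\xi|<\theta'\}$ with $\theta<\theta'<\pi/2$.

**Proposition 2.** *Let $\Gamma$ be a contour, and let $\omega\in\Pi_m$ have no zeros on $w(\Gamma)$. Then (8) holds with*
$$\gamma=C_\Gamma\int_\Gamma\frac{|e^{-\tau\xi}|}{|\omega(w(\xi))|}\,|d\xi|,\tag{9}$$
*where $C_\Gamma$ depends only on $\Gamma$.*

**Proof.** For $\xi\in\Gamma$ define
$$r_\xi(y)=\frac1{\xi-y}-\frac1{1+\xi}=\frac1{(1+\xi)^2\,(w(\xi)-w(y))}.$$
The function
$$\frac1{\xi-y}-r_\xi(y)\frac{\omega(w(y))}{\omega(w(\xi))}$$
is a polynomial of degree less than $m$ in $w(y)$. By (3),
$$(\xi I-B)^{-1}v-V_m(\xi I-B_m)^{-1}V_m^Hv=\frac{r_\xi(B)-V_mr_\xi(B_m)V_m^H}{\omega(w(\xi))}\,\omega(W)v.$$
The numerical ranges of $B$ and $B_m$ lie in $S$. Hence $r_\xi(B)$ and $r_\xi(B_m)$ have norm at most $\operatorname{dist}(\xi,S)^{-1}+|1+\xi|^{-1}$, which is bounded on $\Gamma$. Multiply by $e^{-\tau\xi}/(2\pi i)$ and integrate. ∎

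The choice $\omega=w^m$ gives the local error $O(h^m\|L^mv\|)$. For a fixed matrix the global error is therefore $O(t_nh^{m-1})$, with a constant proportional to $\|L\|^m$. Uniform bounds come from the next result.

By [6], $\|f(B)\|\le K\|f\|_{F(B)}$ for $f$ analytic near $F(B)$, with $K=1+\sqrt2$. If $\theta=0$ we take $K=1$.

**Theorem 3.** *Let $\omega\in\Pi_m$ be divisible by $w^s$, $2\le s\le m$, and suppose that (8) holds. Put*
$$\beta=K\sum_{l\ge0}\|\omega g^l\|_G.$$
*If $\beta\gamma<1$, then for all $L\in\mathcal L_\theta$, $u_0$, $h$ and $n$,*
$$\|u_n-u(t_n)\|\le\frac{\gamma}{1-\beta\gamma}\sum_{j<n}\|\omega(W)u(t_j)\|\le C\,t_nh^{s-1}\|L^su_0\|,\tag{10}$$
*with $C$ independent of $L$, $u_0$, $h$ and $n$. In particular $P\ge s-1$.*

**Proof.** Let $d_j=u_{j+1}-g(W)u_j$. Then
$$u_j=u(t_j)+\sum_{i<j}g(W)^{j-1-i}d_i,$$
so $\|u_n-u(t_n)\|\le\sum_{j<n}\|d_j\|$. Inserting the same identity in (8) gives
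$$\|d_j\|\le\gamma\|\omega(W)u(t_j)\|+\gamma K\sum_{i<j}\|\omega g^{j-1-i}\|_G\,\|d_i\|.$$
Summing over $j<n$, we obtain
$$(1-\beta\gamma)\sum_{j<n}\|d_j\|\le\gamma\sum_{j<n}\|\omega(W)u(t_j)\|.$$
The last inequality in (10) follows from $\|W\|\le1$ and $\|W^su(t_j)\|\le\delta^s\|L^su_0\|$. ∎

The constant $\beta$ is comparable with $\|\omega\|_G$. Two applications of (5) give $|\omega(w)|\le8m^4|w|^2\|\omega\|_G$ on $G$. On $S$ we have $|w(\xi)|\le|\xi|$ and $|e^{-\tau\xi}|\le e^{-\tau|\xi|\cos\theta}$. Maximizing over $|\xi|$ for each $l\geq1$ and summing, we find
$$\beta\le K\Big(1+\frac{8m^4}{\tau^2\cos^2\theta}\Big)\|\omega\|_G.\tag{11}$$

Theorem 3 already turns the a-posteriori estimate of [16] into a convergence theorem.

**Proposition 4.** *Let $\theta=0$, $\tau=m$ and $p\ge1$. If $20(m+1)4^p<2^m$, then (2) has stiff order $p$. In particular $P\geq1$ for every $m\ge10$.*

**Proof.** For Hermitian $L$, the bound of [16, Section 4] reads
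$$\|\Phi(v)-e^{hL}v\|\le\frac{e^{\tau-m-1}(2m+2)^{m+1}}{\tau^m}\,\|q(W)v\|,$$
with $q$ as in (4). By the minimality of $q$, (8) holds with $\gamma=(m+1)2^{m+1}$ for every monic $\omega$ of degree $m$.

Take $s=p+1$, and let $\omega$ be $w^s$ times the monic Chebyshev polynomial of degree $m-s$ for $[0,1]$. Then $|\omega(w)|\le2\cdot4^{s-m}w^s$ on $[0,1]$. For $l\ge1$ we have $w^sg^l\le(s/(elm))^s\le(el)^{-2}$. Hence $\beta\le\frac52\,4^{s-m}$ and $\beta\gamma\le20(m+1)4^p2^{-m}$. ∎

## 4 An order barrier

Throughout this section we assume $P^*<p\le m-1$, and put $s=p+1$ and $k=m-s$. Let
$$\mathcal A=\{Q\in\Pi_{m-1}:Q-g=O(w^s)\}.$$
Every $Q\in\mathcal A$ exceeds one in modulus somewhere on $G$. This alone does not imply instability, since the scheme changes its polynomial at every step and a product of unstable polynomials may be stable. We therefore look for spectral weights that make it choose the same polynomial repeatedly.

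Let $X\subset G\setminus\{0,1\}$ be a finite set with more than $k$ points, and let $\mu=(\mu_x)_{x\in X}$ be positive weights. Denote by $q_\mu$ the monic polynomial of degree $k$ that minimizes
$$\sum_{x\in X}\mu_x|x^sq(x)|^2.\tag{12}$$
By Fejér's theorem its zeros lie in the convex hull of $X$, a compact set not containing $1$. Thus $Q_\mu:=g_{w^sq_\mu}$ belongs to $\mathcal A$, depends smoothly on $\mu$, and has coefficients bounded independently of $\mu$.

**Lemma 5.** *There exist such $X$ and $\mu$, and a number $\Lambda>1$, with $|Q_\mu(x)|=\Lambda$ for all $x\in X$.*

**Proof.** The closed sets $\{Q\in\mathcal A:|Q(x)|\le1\}$, $x\in G\setminus\{0,1\}$, have empty intersection, and any $m$ of them have compact intersection. Hence there is a finite set $X$, which we may take with more than $k$ points, such that $\|Q\|_X>1$ for every $Q\in\mathcal A$.

For each integer $j\ge1$ consider the continuous map
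$$\mu\longmapsto\left(\frac{e^{j|Q_\mu(x)|}}{\sum_{y\in X}e^{j|Q_\mu(y)|}}\right)_{x\in X}.$$
Its values are probability vectors whose entries are bounded below by some $c_j>0$. By Brouwer's theorem it has a fixed point $\mu^{(j)}$.

Along a subsequence,
$$\mu^{(j)}\to\mu,\qquad q_{\mu^{(j)}}\to q,\qquad Q_{\mu^{(j)}}\to Q=g_{w^sq}\in\mathcal A.$$
Let $\Lambda=\|Q\|_X>1$. The fixed point equation shows that $\mu_x=0$ whenever $|Q(x)|<\Lambda$. Also, $q$ minimizes (12) for the limit weights.

If the support of $\mu$ had at most $k$ points, this minimum would be zero. Then $q$ would vanish on the support, so $Q=g$ there, contrary to $|g|\le1<\Lambda$. The support therefore has more than $k$ points, and we take it as the new $X$. ∎

These weights may be an unstable equilibrium of the iteration. To find orbits that stay near them we use a finite version of the Lyapunov–Perron argument.

**Lemma 6.** *Let $\mathcal B\subset\mathbb R^d$ be a closed ball whose center is a fixed point of a $C^2$ map $\mathcal F:\mathcal B\to\mathbb R^d$. There is $c_0>0$ with the following property. If $\phi_0,\dots,\phi_{N-1}:\mathcal B\to\mathbb R^d$ are continuous and bounded by $\varepsilon\le c_0N^{-2d}$, then there are $x_0,\dots,x_N\in\mathcal B$ with*
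$$x_{n+1}=\mathcal F(x_n)+\phi_n(x_n),\qquad0\le n<N.$$

**Proof.** Let the center be $0$, and put $J=\mathcal F'(0)$. Split vectors as $f=f^-+f^+$ along the spectral subspaces of $J$ for the eigenvalues of modulus $\le1$ and $>1$. The sequence
$$y_n=\sum_{i<n}J^{n-1-i}f_i^--\sum_{i=n}^{N-1}J^{n-1-i}f_i^+$$
satisfies $y_{n+1}=Jy_n+f_n$ and $\max\|y_n\|\le C_1N^d\max\|f_i\|$.

Put $\rho=2C_1N^d\varepsilon$. For a sequence with $\max\|x_i\|\le\rho$, set $f_i=\mathcal F(x_i)-Jx_i+\phi_i(x_i)$. If $c_0$ is small, such sequences lie in $\mathcal B$ and $\|f_i\|\le C_2\rho^2+\varepsilon\le2\varepsilon$. So $(x_n)\mapsto(y_n)$ maps the set of these sequences continuously into itself. A fixed point is the required orbit. ∎

**Theorem 7.** *For all $m\ge2$, $\tau>0$ and $0\le\theta<\pi/2$,*
$$P(m,\tau,\theta)\le P^*(m,\tau,\theta).$$
*More precisely, let $P^*<p\le m-1$ and $r\ge1$. For every sufficiently small $h$ there are a diagonal $L\in\mathcal L_\theta$, a vector $u_0$ and an index $N=O(\log(1/h))$ such that*
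$$\max_{0\le j\le r}\|L^ju_0\|\le C,\qquad\|u_N-u(t_N)\|\ge C^{-1}h^{p+1/2}.\tag{13}$$
*The constant $C$ and the dimension of $L$ do not depend on $h$.*

**Proof.** Take $X$, $\mu$ and $\Lambda$ from Lemma 5. Let $L$ have the diagonal entries $-1,\dots,-s$ and $-x/(\delta(1-x))$, $x\in X$. The entries of $W$ are then $w_i=\delta i/(1+\delta i)$, $1\le i\le s$, and the points of $X$. Put
$$N=\Big\lceil\frac{r\log(1/h)}{\log\Lambda}\Big\rceil,\qquad\varepsilon_n=h^{s-1/2}\Lambda^{n-N},\quad0\le n\le N.$$

For diagonal $W$, the polynomial $q$ in (4) depends only on the moduli of the components of $v$. At step $n$ we write these moduli as $e^{a_i}$ for $1\le i\le s$, and as $\varepsilon_ne^{b_x}$ for $x\in X$. Let $\mu(b)=(e^{2b_x})_{x\in X}$, and define $b^*$ by $\mu(b^*)=\mu$. Fix a closed ball $\mathcal B$ centered at $(0,b^*)$ on which $|Q_{\mu(b)}(x)|\ge1$ for all $x\in X$. The estimates below are uniform in $(a,b)\in\mathcal B$ and $n\le N$. For polynomials they refer to the coefficients.

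For small $h$ the matrix $W$ has $s+|X|>m$ distinct eigenvalues, so (4) applies. Write
$$q=\chi\tilde q+\ell,\qquad\chi(w)=\prod_{i=1}^s(w-w_i)=w^s+O(h),\qquad\deg\ell<s.$$
Minimality gives $\|q(W)v\|\le\|\chi(W)W^kv\|=O(\varepsilon_n)$, and so $\ell(w_i)=q(w_i)=O(\varepsilon_n)$. The distances between the $w_i$ are of order $h$. By Lagrange's formula,
$$\ell=O(\varepsilon_nh^{1-s})=O(h^{1/2}).$$

The vector $q(W)v$ is orthogonal to $\chi(W)W^jv$ for $j<k$, that is,
$$\sum_{x\in X}e^{2b_x}\big(\chi(x)\tilde q(x)+\ell(x)\big)\overline{\chi(x)x^j}=0,\qquad0\le j<k.$$
This linear system for the monic polynomial $\tilde q$ is an $O(h^{1/2})$ perturbation of the normal equations of (12), which are uniformly nonsingular on $\mathcal B$. Therefore
$$q=w^sq_{\mu(b)}+O(h^{1/2}),\qquad g_q=Q_{\mu(b)}+O(h^{1/2}).$$

Since $Q_{\mu(b)}(0)=1$, one step of (2) acts on $(a,b)$ as the map
$$\mathcal F(a,b)=\Big(a,\ \big(b_x+\log|Q_{\mu(b)}(x)|-\log\Lambda\big)_{x\in X}\Big)$$
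plus a continuous perturbation of size $O(h^{1/2})$. The map $\mathcal F$ does not depend on $h$ and fixes $(0,b^*)$. As $N=O(\log(1/h))$, Lemma 6 provides, for small $h$, a vector $u_0$ whose orbit has coordinates in $\mathcal B$ up to step $N$.

We have $\varepsilon_0\le h^{r+s-1/2}$ and $\|L\|=O(1/h)$, which gives the first bound in (13). The components of $u_N$ indexed by $X$ have exact order $h^{s-1/2}$, whereas those of $u(t_N)$ are $O(\varepsilon_0)$. This gives the second bound. Finally, $t_Nh^p=O(h^{p+1}\log(1/h))$, so (6) fails for every $r$. ∎

**Remark 8.** For $p=m-1$ the only candidate in (7) is the Taylor polynomial $T_{m-1}$ of $g$, which corresponds to the restricted Padé approximant. The generating function of the Laguerre polynomials is $g(w)/(1-w)=\sum_jL_j^{(0)}(\tau)w^j$, so $T_{m-1}(1)=L^{(0)}_{m-1}(\tau)$. Stiff order $m-1$ therefore requires
$$|L^{(0)}_{m-1}(\tau)|\le1.$$
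For $\tau=m=4,5,6$ the values are $7/3$, $-31/24$ and $-19/5$, and order is lost. At the other extreme, Markov's inequality on $[0,1]$ and $g'(0)=-\tau$ show that $P=0$ when $\tau>2(m-1)^2$.

## 5 The order for a large number of iterations

We now show that Theorems 3 and 7 agree asymptotically. The tool is a potential that describes the growth of polynomials of degree $m$ which are bounded on $G$ and have a zero of order $\sigma m$ at the origin.

Let $\nu=2\theta/\pi$. For $0<\sigma<1$ let $c$ be the unique number in $(0,1)$ with
$$\sigma=\frac{2c}{2-\nu+\nu c^2},$$
and consider the Schwarz–Christoffel map
$$\xi(\zeta)=\frac{c^2-\zeta^2}{1-c^2}\,\zeta^{-\nu},\qquad\operatorname{Re}\zeta>0.\tag{14}$$
It is univalent, because its derivative with respect to $\zeta^{1-\nu}$, a variable that ranges over a convex sector, has negative real part. Its boundary values are
$$\xi(\mp iy)=\rho(y)e^{\pm i\theta},\qquad\rho(y)=\frac{y^{2-\nu}+c^2y^{-\nu}}{1-c^2},\quad y>0.$$
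Its image is thus the complement of the slits $E_\sigma=\{te^{\pm i\theta}:t\ge\inf\rho\}\subset S$. Also $\xi(c)=0$ and $\xi(1)=-1$. Define
$$U_\sigma(\xi(\zeta))=\log\left|\frac{1+\zeta}{1-\zeta}\right|-\sigma\log\left|\frac{c+\zeta}{c-\zeta}\right|,\qquad U_\sigma=0\ \text{ on }E_\sigma.\tag{15}$$
This function is continuous off $\{0,-1\}$ and harmonic off $E_\sigma\cup\{0,-1\}$. It equals $\sigma\log|\xi|+O(1)$ near $0$ and $-\log|1+\xi|+O(1)$ near $-1$.

If $\mathcal U$ is a local analytic function with real part $U_\sigma$, differentiation of (14) and (15) gives
$$\xi\,\mathcal U'(\xi)=b\,\frac{\zeta}{1-\zeta^2},\qquad b=\frac{\sigma(1-c^2)}c>0.\tag{16}$$
As $\xi\to\infty$, $\zeta$ approaches $0$ or $\infty$. Hence $U_\sigma$ and its gradient tend to zero.

**Lemma 9.** *The following properties hold.*

1. *$U_\sigma$ is nondecreasing along every ray of $S$ issuing from $0$. In particular $U_\sigma\le0$ on $S$.*
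2. *In the variable $w=w(\xi)$,*
$$U_\sigma=\sigma\log|w|+(1-\sigma)Y_\sigma(w),\qquad Y_\sigma(w)=\int\log|w-y|\,d\mu_\sigma(y)+C_\sigma,\tag{17}$$
*where $\mu_\sigma$ is a probability measure on $\tilde E_\sigma=w(E_\sigma)\cup\{1\}$ and $Y_\sigma$ is continuous on $\mathbb C$.*
3. *If $\sigma<\sigma'$, then $U_{\sigma'}<U_\sigma$ outside $E_\sigma\cup\{0,-1\}$.*

**Proof.** The real part of (16) is positive for $|\zeta|<1$. For $\zeta=e^{i\phi}$ with $|\phi|<\pi/2$ we have
$$-(1-c^2)\xi=e^{i(1-\nu)\phi}\big(e^{i\phi}-c^2e^{-i\phi}\big).$$
The last factor has positive real part, so $|\arg(-\xi)|<\pi-\theta$ and $\xi\notin S$. The connected set $S\setminus E_\sigma$ contains $\xi(c)$, and therefore corresponds to points with $|\zeta|<1$. This proves the first statement.

Next we show that $U_\sigma$ is subharmonic across the slits. By symmetry it suffices to consider the upper one. A point of it other than the tip has two preimages $-iy_1$ and $-iy_2$, with $y_1<y_2$, and the second corresponds to the side of larger $\arg\xi$. By (16), the jump of $\partial U_\sigma/\partial\arg\xi$ across the slit is
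$$b\Big(\frac{y_2}{1+y_2^2}-\frac{y_1}{1+y_1^2}\Big),$$
which has the sign of $1-y_1y_2$.

For $\theta=0$ we have $y_1=-y_2$, and the jump is positive. For $\theta>0$ the function $\rho$ has a single critical point, a minimum at $c\sqrt{\nu/(2-\nu)}<1$. Thus $y_1=e^{-t}$ with $t>0$, and
$$(1-c^2)\big(\rho(1/y_1)-\rho(y_1)\big)=2\sinh((2-\nu)t)-2c^2\sinh(\nu t)>0.$$
Since $\rho(y_2)=\rho(y_1)$, we get $y_2<1/y_1$, and the jump is again positive.

The tips and the point $w=1$ are removable singularities. So $U_\sigma$ is subharmonic in the whole $w$-plane, with behavior $\log|w|+O(1)$ at infinity. The Riesz representation gives (17), and the continuity of $Y_\sigma$ follows from that of $U_\sigma$.

Finally, $U_{\sigma'}-U_\sigma$ extends to a nonconstant subharmonic function on $\mathbb C\setminus E_\sigma$. Its boundary values are nonpositive by the first statement. The maximum principle gives the third. ∎

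For $\kappa>0$ put
$$\Psi_\sigma(\xi)=U_\sigma(\xi)+\kappa\operatorname{Re}\xi,$$
and let $\mathcal N_\sigma$ be the component of the open set $\{\Psi_\sigma<0\}$ that contains $0$. Since $\Psi_\sigma>0$ on $E_\sigma$, Lemma 9 implies
$$\{\Psi_\sigma\le0\}\subset\{\Psi_{\sigma'}<0\},\qquad\sigma<\sigma'.\tag{18}$$
The sets $\mathcal N_\sigma$ therefore increase with $\sigma$. We define
$$\sigma^*(\theta,\kappa)=\sup\{\sigma\in(0,1):\mathcal N_\sigma\text{ is bounded}\}.\tag{19}$$

**Lemma 10.** *We have $0<\sigma^*(\theta,\kappa)<1$.*

**Proof.** Let $\mathcal G$ be the Green function of the exterior of $G$ with pole at $w=\infty$, extended by zero to $G$. For $\xi\notin S$ it equals $\log|(1+z)/(1-z)|$, where $z=(-\xi)^{1/(2-\nu)}$. By (17), $Y_\sigma\ge0$ on $\tilde E_\sigma$, so $Y_\sigma\ge\mathcal G$ everywhere by the maximum principle.

For small $\xi$ with $\operatorname{Re}\xi\le0$, the function $\mathcal G$ is at least a positive multiple of $|\xi|^{1/(2-\nu)}$, and $1/(2-\nu)<1$. Hence $\mathcal G+\kappa\operatorname{Re}\xi>0$ on a small circle about $0$. By (17), $\Psi_\sigma>0$ on that circle when $\sigma$ is small. Thus $\sigma^*>0$.

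For the other inequality, note that $U_\sigma\le0$ on $G$ gives $Y_\sigma\le\sigma\log(1/\sigma)/(1-\sigma)\le1$ on $[\sigma,1]$. Comparison with the Green function of this interval yields
$$Y_\sigma(w)\le1+\log\frac9{1-\sigma},\qquad|w|\le1.$$
Consider the path in the $\xi$-plane that runs from $0$ to $-1/2$ and then vertically to infinity. On it $|w|\le1$, and $\frac12\log|w|+\kappa\operatorname{Re}\xi$ is bounded above by a negative constant. By (17), $\Psi_\sigma<0$ on the whole path when $\sigma$ is close to $1$. ∎

**Theorem 11.** *Let $0\le\theta<\pi/2$ and $\tau_m/m\to\kappa\in(0,\infty)$. Then*
$$\lim_{m\to\infty}\frac{P(m,\tau_m,\theta)}m=\lim_{m\to\infty}\frac{P^*(m,\tau_m,\theta)}m=\sigma^*(\theta,\kappa).$$
*Moreover, for each $0<\sigma<\sigma^*$ and all sufficiently large $m$, the bound (10) holds with $s=\lceil\sigma m\rceil$.*

**Proof.** Write $\tau=\tau_m$. By Theorem 7, it suffices to bound $P^*$ from above and $P$ from below.

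*Upper bound.* Let $\sigma^*<\sigma<1$. Then $0$ can be joined, by a polygonal path in $\mathcal N_\sigma$, to points $\xi_0$ of arbitrarily large modulus. Recall that $U_\sigma$ and its gradient vanish at infinity. If $|\xi_0|$ is large, it follows that $\operatorname{Re}\xi_0\le1$ and that $\Psi_\sigma$ decreases along the half-line $\xi_0-t$, $t\ge0$. Appending this half-line, we obtain a path $\mathcal P$ on which
$$\Psi_\sigma(\xi)\le-\eta(1+|\xi|)$$
for some $\eta>0$.

Suppose that $Q$ satisfies (7) with $p\ge\sigma m$. Put $R(\xi)=Q(w(\xi))$ and
$$\Omega=R'+\tau R=(1-w)^2Q'(w)+\tau Q(w).$$
The rational function $\Omega$ has only one pole, at $-1$, of order at most $m$. Since $(Re^{\tau\xi})'=\Omega e^{\tau\xi}$, it has a zero of order at least $p$ at $0$. By (5), $|\Omega|\le4m^2+\tau$ on $S$. The maximum principle for $\log|\Omega|-mU_\sigma$ in $\mathbb C\setminus E_\sigma$ gives
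$$|\Omega|\le(4m^2+\tau)e^{mU_\sigma}.$$
The function $Re^{\tau\xi}$ equals $1$ at the origin and tends to $0$ along $\mathcal P$. Hence, for large $m$,
$$1=\Big|\int_{\mathcal P}\Omega(\xi)e^{\tau\xi}\,d\xi\Big|\le(4m^2+\tau)\int_{\mathcal P}e^{-m\eta(1+|\xi|)/2}\,|d\xi|.$$
The right-hand side tends to zero. So $P^*<\sigma m$ for all large $m$.

*Lower bound.* Let $0<\sigma<\sigma'<\sigma^*$. We first construct a contour on which $\Psi_\sigma$ is positive. Split the closed set $M=\{\Psi_\sigma\le0\}$ into
$$M_0=M\cap\mathcal N_{\sigma'},\qquad M_1=M\setminus\mathcal N_{\sigma'}.$$
The set $M_1$ is closed. The set $M_0$ is compact, because $\mathcal N_{\sigma'}$ is bounded and, by (18), its boundary misses $M$. Since $\Psi_{\sigma'}$ increases along the rays of $S$, (18) also gives $M_1\cap S=\emptyset$.

Fix $\theta'\in(\theta,\pi/2)$, and take $\rho_0$ so large that $M$ misses $\{|\xi|\ge\rho_0,\ |\arg\xi|\le\theta'\}$. Cover $M_0\cup(S\cap\{|\xi|\le\rho_0\})$ by finitely many open disks whose closures avoid $M_1\cup\{-1\}$. The resulting contour $\Gamma$ is independent of $m$ and misses $M$. Thus $\Psi_\sigma>0$ on $\Gamma$.

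Now let $s=\lceil\sigma m\rceil$ and $k=m-s$. Choose points $y_1,\dots,y_k\in\tilde E_\sigma$, depending on $m$, whose normalized counting measures converge weakly to $\mu_\sigma$. Set
$$\omega_m(w)=e^{kC_\sigma}w^s\prod_{j=1}^k(w-y_j).$$
By the principle of descent [18, Theorem I.6.8] and the continuity of $Y_\sigma$,
$$C_\sigma+\frac1k\sum_j\log|w-y_j|\le Y_\sigma(w)+o(1)\quad\text{uniformly on }G.$$
Since $|w|\le1$ and $U_\sigma\le0$ there, $\|\omega_m\|_G\le e^{o(m)}$. By (11), $\beta\le e^{o(m)}$.

It remains to estimate (9). For $\xi\in\Gamma$ and $x\in S$ we have $|\xi-x|\ge c_1|1+x|$ with $c_1>0$. Hence $\operatorname{dist}(w(\xi),G)\ge c_1/|1+\xi|$, and
$$|\omega_m(w(\xi))|\ge\big(c_2/|1+\xi|\big)^m,\qquad\xi\in\Gamma,$$
with $c_2>0$ independent of $m$. For large $m$, the integrand in (9) is therefore at most $\exp(-\frac12m\kappa|\xi|\cos\theta')$ outside a fixed compact part of $\Gamma$. On that compact part, weak convergence gives
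$$\frac1m\log\frac{|e^{-\tau\xi}|}{|\omega_m(w(\xi))|}\longrightarrow-\Psi_\sigma(\xi)<0$$
uniformly. So $\gamma$ decays exponentially in $m$, and $\beta\gamma<1$ for large $m$. Theorem 3 gives (10) and $P\ge\lceil\sigma m\rceil-1$. ∎

**Remark 12.** To evaluate $\sigma^*$, one looks for the value of $\sigma$ at which $\mathcal N_\sigma$ touches the unbounded part of $\{\Psi_\sigma<0\}$ at a saddle point. For $\theta=0$ we have $c=\sigma$, and by (16) the equations are
$$(1-\sigma^2)^2\zeta+\kappa(1-\zeta^2)(\sigma^2-\zeta^2)=0,\qquad\Psi_\sigma(\xi(\zeta))=0,\qquad\operatorname{Re}\zeta>0.$$
Solving them numerically at the center and at the ends of the window proposed in [16] gives the following values, which are not used in any proof.

| $\kappa$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|
| $\sigma^*(0,\kappa)$ | $0.94$ | $0.86$ | $0.67$ |

## 6 The heat equation

The examples of Theorem 7 depend on $h$. We now fix both the operator and the datum. Let $L=d^2/dx^2$ on $L^2(\mathbb R)$, and let $u_0\in C_c^\infty(\mathbb R)$, $u_0\ne0$. Constants in this section may depend on $u_0$.

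Under the Fourier transform, $W$ is multiplication by $w(\delta y^2)$. It is a self-adjoint operator with $0\le W\le I$ and no eigenvectors. The Krylov spaces thus have full dimension, the Ritz values lie in $(0,1)$, and (2) and (4) apply unchanged. We write $u_{j+1}=Q_j(W)u_j$ with $Q_j\in\Pi_{m-1}$.

The transform $\hat u_0$ is a nonzero entire function of exponential type, bounded on $\mathbb R$. Such functions satisfy [13, Chapter III]
$$\int_{\mathbb R}\frac{\big|\log|\hat u_0(y)|\big|}{1+y^2}\,dy<\infty.$$
For a compact interval $J\subset(0,\infty)$ it follows that
$$\int_J\log|\hat u_0(\eta/\sqrt\delta)|\,d\eta\ge-Ch^{-1/2}.$$
The same integral for $\hat u_n$ is bounded above, because $\log x\le x^2$ and $\|u_n\|\le\|u_0\|$. Subtracting, we obtain, for all $n$ and $h\le1$,
$$\sum_{j<n}\int_J\log|Q_j(w(\eta^2))|\,d\eta\le Ch^{-1/2}.\tag{20}$$

**Proposition 13.** *Let $m\ge2$ and $\|T_{m-1}\|_{[0,1]}>1$. Then, for every nonzero $u_0\in C_c^\infty(\mathbb R)$,*
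$$\max_{0<t_n\le1}\frac{\|u_n-u(t_n)\|}{t_nh^{m-1}}\longrightarrow\infty\qquad\text{as }h\to0.$$

**Proof.** Suppose that the maximum is bounded along a sequence $h\to0$. Fix $t\in(0,1]$ and consider a step with $t_j\le t$. Let $q=w^m+\sum_{i<m}c_iw^i$ be its polynomial in (4).

We have $|q|\le1$ on $[0,1]$ and $\|q(W)u_j\|\le\|W^mu_j\|$. Therefore
$$\|q(W)u(t_j)\|\le\|W^mu(t_j)\|+2\|u_j-u(t_j)\|\le C(h+t)h^{m-1}.$$
As $h\to0$, the vectors $\delta^{-i}W^iu(t')$, $i<m$, converge uniformly in $t'\in[0,1]$ to $(-L)^iu(t')$. These limits are linearly independent and continuous in $t'$. It follows that $|c_i|\delta^i\le C(h+t)h^{m-1}$, so $c_i=O(h+t)$. For small $h$ and $t$ we thus have $Q_j=T_{m-1}+O(h+t)$.

Choose $J$ so that $|T_{m-1}(w(\eta^2))|>1$ on it, and then fix $t$ small. For small $h$, the first $\lfloor t/h\rfloor$ terms in (20) are bounded below by a positive constant, which is impossible. ∎

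With two iterations the outcome can be described completely.

**Theorem 14.** *Let $m=2$, let $u_0\in C_c^\infty(\mathbb R)$ be nonzero, fix $t>0$, and put $h=t/n$. If $\tau\le2$, then $\|u_n-u(t)\|=O(h)$. If $\tau>2$, then*
$$\liminf_{n\to\infty}\|u_n-u(t)\|>0.$$

**Proof.** Let $\alpha_j<\alpha_j'$ be the Ritz values of $W$ at step $j$. The Rayleigh quotients of $u_j$ and $u_{j+1}$ with respect to $W$ are weighted means of these two numbers. Since $g$ is positive and decreasing on $[0,1)$, the step moves weight to the smaller one. The Rayleigh quotient is therefore nonincreasing in $j$, and $\alpha_j=O(h)$ uniformly. Thus
$$Q_j(w)=a_j-b_jw,\qquad a_j=1+O(h),\qquad b_j=-g[\alpha_j,\alpha_j']\ge0,$$
where the brackets denote a divided difference. The function $g$ is smooth on $[0,1]$, and
$$g''(w)=\tau(\tau-2+2w)(1-w)^{-4}g(w),$$
so it is convex when $\tau\ge2$.

Let $\tau\le2$. Then $g(w)\ge e^{-2w/(1-w)}\ge1-2w$, and so
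$$b_j=-g[0,\alpha_j']+O(h)\le2+O(h).$$
Hence $\|Q_j\|_{[0,1]}\le1+O(h)$, and $\|L^2u_j\|$ stays bounded for $j\le n$. By the interpolation error formula and the minimality of $q$, each local error is at most $\frac12\|g''\|_{[0,1]}\|W^2u_j\|=O(h^2)$. Summing gives the first assertion.

Let $\tau>2$. By convexity, $0\le b_j\le\tau$. Suppose that $u_n\to u(t)$ along a subsequence. Passing to a further one, we may assume that $\prod_{j<n}a_j\to A>0$ and $\frac1n\sum_{j<n}b_j\to\bar b$. For each fixed $y$,
$$\hat u_n(y)\longrightarrow A\,e^{-\bar b\,ty^2/\tau}\,\hat u_0(y).$$
Since $\hat u_0\ne0$ almost everywhere, convergence to $u(t)$ forces $\bar b=\tau$. As $b_j\le\tau$, the empirical distribution of the pairs $(a_j,b_j)$ then tends to the point mass at $(1,\tau)$.

Choose $J$ so that $\tau w(\eta^2)>2$ on it, and put
$$\mathcal J(a,b)=\int_J\log|a-b\,w(\eta^2)|\,d\eta.$$
This function is finite and continuous for $a>0$, $b\ge0$, because $w(\eta^2)$ has positive derivative on $J$. The left-hand side of (20) is therefore $n(\mathcal J(1,\tau)+o(1))$, with $\mathcal J(1,\tau)>0$. The right-hand side is $O(\sqrt n)$, a contradiction. ∎

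## 7 Conclusions

When the number of RD Arnoldi iterations is fixed, linear stability again limits the order of an exponential integrator. The bound $\|\Phi(v)\|\le\|v\|$ prevents blow-up, so the instability appears as a loss of order or of convergence. The parameter $\tau$ thus affects the global order as well as the accuracy of a single step. For $\tau$ proportional to $m$ and any $\theta<\pi/2$, a fixed and sufficiently large $m$ gives a mesh-independent order that is asymptotically the best possible for a stable method with the same denominator.

We have not proved that $P=P^*$ for finite $m$. The exact order in that case, and the extension to semilinear problems and variable steps, remain open.
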